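# Sharp Iteration Bounds for Semidefinite Optimization Based on a Double Barrier Kernel Function and Certified Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how far Achache's iteration bounds for semidefinite optimization (SDO) can be improved within the standard framework of kernel functions. A step size is called certified if it does not pass the minimizer of the usual convex majorant of the proximity function. Consider the double barrier kernel with $1<q_2\le q_1\le\sqrt n$, a centered starting point, and the usual update and threshold parameters. We show that the best worst-case complexity attainable with certified steps is
$$\Theta\Big(\frac{q_1}{\log(1+q_1)}\,n^{\frac{q_1+1}{2q_1}}\log\frac n\epsilon\Big)\quad\text{and}\quad\Theta\Big(\frac{q_1}{\log(1+q_1)}\sqrt n\,\log\frac n\epsilon\Big)$$
for large- and small-update methods, respectively. The lower bounds hold on one explicit problem for every sequence of certified steps. With $q_1=\log n$, the known large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$ improves by a factor $\log\log n$. For certified steps and a threshold of order $n$, no positive combination of power barrier terms does better.

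**Keywords** Semidefinite optimization, kernel functions, interior point methods, step sizes, lower bounds

**MR(2020) Subject Classification** 90C22, 90C51, 90C60

## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. We study the SDO problem
$$(P)\qquad\min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ 1\le i\le m,\quad X\succeq0,$$
together with its dual
$$(D)\qquad\max_{y,Z}\ b^Ty\quad\text{s.t.}\quad\sum_{i=1}^my_iA_i+Z=C,\quad Z\succeq0.$$

Primal-dual methods based on kernel functions go back to Peng, Roos and Terlaky [11, 12] and to Bai, El Ghami and Roos [4]. Their prototype is
$$\psi_q(t)=\frac{t^2-1}{2}+\frac{t^{1-q}-1}{q-1},\qquad q>1.$$
It gives $O(qn^{\frac{q+1}{2q}}\log\frac n\epsilon)$ iterations for large updates and $O(q^2\sqrt n\log\frac n\epsilon)$ for small updates [4, 9]. Taking $q=\log n$ yields $O(\sqrt n\log n\log\frac n\epsilon)$. This remains the reference bound for large-update kernel methods, including those with many parameters; see [6] and [10, Section 1.1]. Ai and Zhang [2] avoid the factor $\log n$ with a different search direction.

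Achache [1] introduced the double barrier kernel $\psi_{q_1}+\psi_{q_2}$, $q_1>q_2>1$. For large and small updates he stated the bounds
$$O\Big((q_1+1)n^{\frac{q_1+1}{2(q_1-q_2)}}\log\frac n\epsilon\Big)\quad\text{and}\quad O\Big((q_1+1)^{\frac{3q_1-2q_2+1}{2(q_1-q_2)}}\sqrt n\log\frac n\epsilon\Big).$$
This raises two questions. What is the correct dependence on $q_1$ and $q_2$? Can additional barrier terms improve the complexity?

The analyses in [1, 4, 9] bound the change of the proximity by a convex function $f_1(\alpha)$ and select a step with $f_1'(\alpha)\le0$. We call all such steps *certified*, and we answer both questions for this class. Assume a centered start, $1<q_2\le q_1\le\sqrt n$, an update parameter $n^{-1/2}\le\theta\le\frac12$, and a threshold $\tau=n\theta^2$. Theorems 5.2 and 5.5 show that the optimal worst-case number of iterations has order
$$\frac{q_1}{\log(1+q_1)}\,(\theta\sqrt n)^{1/q_1}\sqrt n\,\log\frac n\epsilon.\tag{1.1}$$
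Thus $q_2$ has no effect on the order, and the bounds above improve even for a single barrier term. Theorem 5.7 treats large updates with $\tau$ of order $n$ and arbitrarily many barrier terms. For admissible kernels whose weights change sign $s$ times, it gives the lower bound $\Omega\big(\sqrt n\,\frac{\log n}{s+\log\log n}\log\frac n\epsilon\big)$.

The lower bounds allow the steps to be chosen with full knowledge of the problem, and they include exact minimization of $f_1$. They do not cover uncertified steps, which a line search on the proximity itself may take.

Earlier lower bounds for interior point methods include those of Todd and Ye [13], Deza, Nematollahi and Terlaky [8], and Allamigeon et al. [3]. They concern linear optimization and do not address the barrier degree. From [8] we borrow the idea of repeating a constraint to push the central path toward the boundary.

Section 2 describes the algorithm and Section 3 the kernel functions. Section 4 constructs the hard problem. Section 5 proves the iteration bounds, and Section 6 concludes.

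We write $A\bullet B=\operatorname{Tr}(AB)$, $\|\cdot\|$ for the Frobenius norm, and $\oplus$ for a block diagonal sum. Eigenvalues $\lambda_i(\cdot)$ are in increasing order, and logarithms are natural.

## 2 The Search Direction and the Generic Primal-dual Algorithm

Let $(X,Z)$ be strictly feasible and let $\mu>0$. The Nesterov–Todd scaling is the unique $P\succ0$ with $PZP=X$. With $D=P^{1/2}$, put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta_XD^{-1}}{\sqrt\mu},\qquad D_Z=\frac{D\Delta_ZD}{\sqrt\mu}.$$
For a kernel function $\psi$, the search direction is the unique solution of
$$A_i\bullet\Delta_X=0\ \ (1\le i\le m),\qquad\sum_i\Delta_{y_i}A_i+\Delta_Z=0,\qquad D_X+D_Z=-\psi'(V).\tag{2.1}$$
Set $\Psi(V)=\operatorname{Tr}\psi(V)$ and $\delta=\frac12\|\psi'(V)\|$. Since $D_X\bullet D_Z=0$,
$$\|D_X\|^2+\|D_Z\|^2=\|D_X-D_Z\|^2=4\delta^2.\tag{2.2}$$

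```
Input: ε, θ, τ and a strictly feasible (X, y, Z) with XZ = I;  μ := 1
while nμ > ε do
    μ := (1 − θ)μ                                   (update)
    while Ψ(V) > τ do
        solve (2.1) and choose a step size α
        (X, y, Z) := (X, y, Z) + α(Δ_X, Δ_y, Δ_Z)   (step)
```
**Figure 1** The generic algorithm

The number of iterations is the total number of steps. An update multiplies $V$ by $\beta=(1-\theta)^{-1/2}$. Throughout the paper we fix a constant $K\ge1$ and assume
$$0<\epsilon\le1,\qquad n^{-1/2}\le\theta\le\tfrac12,\qquad0<\tau\le Kn\theta^2.\tag{2.3}$$
Unless stated otherwise, implied constants and the meaning of "large $n$" depend only on $K$.

After a step, $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_Z)$. If $\psi(e^x)$ is convex, then
$$\Psi\big((V_1^{1/2}V_2V_1^{1/2})^{1/2}\big)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big)\qquad\text{for }V_1,V_2\succ0;$$
see [12, Proposition 5.2.6] and [9]. Hence
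$$\Psi(V_+)-\Psi(V)\le f_1(\alpha):=\tfrac12\big(\Psi(V+\alpha D_X)+\Psi(V+\alpha D_Z)\big)-\Psi(V).$$
The function $f_1$ is convex, with $f_1(0)=0$ and $f_1'(0)=-2\delta^2$.

**Definition 2.1** *A step size $\alpha>0$ is certified if $V+\alpha D_X\succ0$, $V+\alpha D_Z\succ0$ and $f_1'(\alpha)\le0$. A run is certified if all its steps are.*

A certified step does not increase $\Psi$.

## 3 Kernel Functions with Several Barrier Terms and Their Properties

**Definition 3.1** *An admissible kernel is a function*
$$\psi=\sum_{j=1}^rc_j\psi_{q_j},\qquad q_1>\dots>q_r>1,\qquad c_j\in\mathbb R\setminus\{0\},\qquad\sum_jc_j=1,$$
*such that $\psi'''(t)<0$ and $t\psi''(t)+\psi'(t)>0$ for all $t>0$. We denote by $s$ the number of sign changes in $(c_1,\dots,c_r)$.*

The two inequalities are among the eligibility conditions of [4], and the second makes $\psi(e^x)$ convex. Both hold when the weights are positive. By the *double barrier kernel* we mean $\frac12(\psi_{q_1}+\psi_{q_2})$ with $q_1\ge q_2>1$. The factor $\frac12$ only rescales $\alpha$ and $\tau$.

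For an admissible kernel define
$$\varphi(t)=t-\psi'(t)=\sum_jc_jt^{-q_j},\qquad B(t)=-t\psi'(t),$$
$$M=\theta\sqrt n\ge1,\qquad\kappa=\frac{\psi'(1+\theta)}{\theta},\qquad G=\kappa M.$$

**Lemma 3.2** *An admissible kernel has the following properties.*

(i) *$\psi''>1$, $\varphi$ is positive and decreasing, $\psi'(t)/t$ is increasing, and $B$ is decreasing.*

(ii) *$\psi'(t)/(t-1)$, taken as $\psi''(1)$ at $t=1$, is decreasing. Moreover, $1\le\kappa\le\psi''(1)$.*

(iii) *$\psi(t)\le(t-1)\psi'(t)$ and $\psi(t)\le\frac12\psi'(t)^2$. For $t\ge1$, we have $\frac12(t-1)\psi'(t)\le\psi(t)\le\frac12(t^2-1)$.*

(iv) *Throughout a certified run, $\Psi(V)\le18K\kappa M^2$.*

*Proof* The function $\psi''$ decreases to $1$, so $\varphi$ decreases to $0$. Also $B'=-(t\psi''+\psi')<0$. This gives (i). Items (ii) and (iii) follow from $\psi(1)=\psi'(1)=0$, the concavity of $\psi'$, and the inequalities $\psi''>1$ and $\psi'(t)<t$.

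For (iv), let $a>0$ and $x=\max\{a-1,\theta\}$. If $\beta a<1$, then $\psi(\beta a)\le\psi(a)$. Otherwise $\beta\le1+\theta$ gives $1\le\beta a\le1+3x$, and (ii) and (iii) give
$$\psi(\beta a)\le\psi(1+3x)\le9\psi(1+x)\le9\big(\psi(a)+\kappa\theta^2\big).$$
So $\Psi\le9(\tau+\kappa M^2)\le18K\kappa M^2$ after each update, and the steps preserve this bound. □

**Lemma 3.3** *For the double barrier kernel with $q:=q_1\le\sqrt n$, we have*
$$\tfrac12t^{-q}\le\varphi(t)\le t^{-q},\qquad\psi''(t)\le2qt^{-q-1}\qquad(0<t\le1),\tag{3.1}$$
$$\psi'(1+\theta)\ge\tfrac14\min\{1,q\theta\},\qquad\max\{M,q/4\}\le G\le\min\{2qM,2\sqrt n\}.\tag{3.2}$$

*Proof* The inequalities (3.1) are immediate. By Bernoulli's inequality,
$$\psi'(1+\theta)\ge\tfrac12\big(1-(1+\theta)^{-q}\big)\ge\frac{q\theta}{2(1+q\theta)}.$$
The bounds on $G=\sqrt n\,\psi'(1+\theta)$ follow from this, from $1\le\kappa\le2q$, and from $\psi'(t)<t$. □

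For positive weights, $\varphi(e^x)$ is log-convex. The next lemma is a substitute for signed weights and is needed only in Theorem 5.7. It combines the multiplier polynomial familiar from Descartes' rule of signs with Chebyshev's minimum property, in the spirit of Turán's power sum method [14].

**Lemma 3.4** *For an admissible kernel, $0<a<1$ and $0\le\xi\le1$,*
$$\varphi(a^{1-\xi})\le4\cdot128^s\,\varphi(a)^{1-\xi/2}.$$

*Proof* Let $k_0=\lfloor\log_4\varphi(a)\rfloor$. If $k_0=0$, the claim follows from monotonicity. Otherwise put
$$u_k=\varphi(a^{1-k/k_0})/\varphi(a)\qquad(0\le k\le k_0+s),$$
and $u_k=0$ for all other integers $k$. Then $0\le u_k\le1$. Since $\varphi(1)=1$, also $u_k\le4^{-k_0}$ for $k\ge k_0$.

For $0\le k\le k_0+s$ we have $u_k=\sum_jc_j'z_j^k$, where $z_j=a^{q_j/k_0}\in(0,1)$ and $c_j'$ has the sign of $c_j$. Choose $\Pi(z)=\pm\prod_{i=1}^s(z-\zeta_i)$, with $\zeta_i\in(0,1)$, such that $c_j\Pi(z_j)>0$ for all $j$. Let $(Su)_k=u_{k+1}$ and $\tilde u=\Pi(S)u$.

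The absolute values of the coefficients of $\Pi$ sum to at most $2^s$. Hence $|\tilde u_k|\le2^s$ for all $k$, and $|\tilde u_k|\le2^s4^{-k_0}$ for $k\ge k_0$. Also $\tilde u_k=0$ for $k>k_0+s$. On $0\le k\le k_0$, the sequence $\tilde u_k=\sum_jc_j'\Pi(z_j)z_j^k$ is positive and log-convex, so $\tilde u_k\le2^s4^{-k}$ there. Therefore $|\tilde u_k|\le8^s4^{-k}$ for all $k\ge0$.

By Chebyshev's theorem, some $x\in[\frac14,\frac12]$ satisfies $|\Pi(x)|\ge16^{-s}$. On finitely supported sequences consider the norm $\|f\|_x=\max_k|f_k|x^{-k}$. Since $\|Sf\|_x=x\|f\|_x$, the triangle inequality gives $\|(S-\zeta_i)f\|_x\ge|x-\zeta_i|\,\|f\|_x$. Thus
$$16^{-s}\|u\|_x\le\|\tilde u\|_x\le8^s,$$
and $u_k\le128^s2^{-k}$ for $k\ge0$. Take $k=\lfloor\xi k_0\rfloor\ge\xi\log_4\varphi(a)-2$ and use the monotonicity of $\varphi$. □

## 4 A Hard SDO Problem and Its Properties

Let $N=n-2$ and $\nu=\sqrt{N/2}$. By (2.3) we have $n\ge4$, so $N\ge n/2$ and $\nu\ge\sqrt n/2$. Define
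$$X(x,u)=\begin{pmatrix}1&x\\x&u\end{pmatrix}\oplus xI_N,\qquad Z(x,u)=\begin{pmatrix}u&-x\\-x&1\end{pmatrix}\oplus\frac{2x}{N}I_N.$$
Our problem is
$$(P_n)\qquad\min\ u\quad\text{s.t.}\quad X(x,u)\succeq0.$$
It minimizes $u$ over $u\ge x^2$, with the constraint $x\ge0$ repeated $N$ times.

To put it in standard form, let $C=X(0,1)-X(0,0)$ and $F=X(1,0)-X(0,0)$. Take a basis $A_i$ of $\{C,F\}^\perp$ and set $b_i=A_i\bullet X(0,0)$. The dual equations become $Z\bullet C=1$ and $Z\bullet F=0$, and $Z(x,u)$ satisfies them. We start from $(x,u)=(\nu,\nu^2+1)$, where $XZ=I$.

For $x>0$ and $u>x^2$, define the *state* $(v,w)$ by
$$v=\frac{x}{\nu\sqrt\mu},\qquad w=\sqrt{\frac{u-x^2}{\mu}}.$$
The initial state is $(1,1)$, and an update multiplies both coordinates by $\beta$. For a step of size $\alpha$, write
$$\Gamma=\nu\psi'(v),\qquad\sigma=\alpha\Gamma/2.$$
Note that $\sigma\Gamma\ge0$.

**Lemma 4.1** *The iterates keep the form $(X(x,u),Z(x,u))$, and $V=wI_2\oplus vI_N$. Let $p,p'\ge0$ be determined by*
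$$pp'=\sigma^2,\qquad p-p'=\alpha\psi'(w),$$
*and put $w_1=w-p$ and $w_2=w+p'$. A certified step satisfies $w_1>0$ and*
$$v_+=v-\sigma/\nu,\qquad w_+^2=w_1w_2=w^2+\alpha B(w)-\sigma^2,\tag{4.1}$$
$$p'\psi'(w_2)-p\,\psi'(w_1)\le2\nu\sigma\psi'(v_+)\le2\sigma\Gamma.\tag{4.2}$$

*Proof* A hat denotes the leading $2\times2$ block. Since $\hat Z=\operatorname{adj}\hat X$, the scaling matrix is
$$P=(u-x^2)^{-1/2}\hat X\oplus\nu I_N.$$
This gives the form of $V$, and $\det\hat D=1$.

Consider the direction induced by increments $(\dot x,\dot u)$. It satisfies the feasibility equations in (2.1), and $\hat\Delta_Z=\operatorname{adj}\hat\Delta_X$. As $\det\hat D=1$, we get $\hat D_Z=\operatorname{adj}\hat D_X$. Hence $\hat D_X+\hat D_Z=(\operatorname{Tr}\hat D_X)I_2$. Moreover,
$$\operatorname{Tr}\hat D_X=\frac{\dot u-2x\dot x}{\sqrt{\mu(u-x^2)}},\qquad\det\hat D_X=-\frac{\dot x^2}{\mu}.$$
The lower blocks of $D_X$ and $D_Z$ both equal $\frac{\dot x}{\nu\sqrt\mu}I_N$. Choose $\dot x=-\sqrt\mu\,\Gamma/2$, and choose $\dot u$ so that $\operatorname{Tr}\hat D_X=-\psi'(w)$. Then (2.1) holds, so this is the search direction.

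Both $\alpha\hat D_X$ and $\alpha\hat D_Z$ have the eigenvalues $-p$ and $p'$. This gives (4.1) and
$$f_1(\alpha)=N\psi(v_+)+\psi(w_1)+\psi(w_2)-\Psi(V).$$
The numbers $\sigma,p,p'$ are proportional to $\alpha$. So $\alpha f_1'(\alpha)\le0$ is the first inequality in (4.2). The second holds because $\psi'$ is increasing. □

Every state of a certified run satisfies
$$|v-1|\le72K\theta,\qquad\text{and so}\qquad v\le v_*:=1+72K\theta.\tag{4.3}$$
Indeed, $\psi(v)\le36K\kappa\theta^2$ by Lemma 3.2(iv). On the other hand, $\psi(v)\ge\frac12\kappa\theta(v-1)$ for $v\ge1+\theta$, and $\psi(v)\ge\frac12\kappa(1-v)^2$ for $v\le1$.

**Lemma 4.2** *Every certified step of the algorithm on $(P_n)$ has the following properties.*

(i) *If $w\ge v$, then $w_+/v_+\le w/v$.*

(ii) *If $w\le1$, $\bar v\ge v$ and $\bar v>1$, then $\alpha\le2(\bar v-1)/\psi'(\bar v)$.*

(iii) *If $v>1>v_+$, then $w>1$, $\nu(v-1)<w$, and $N\psi''(1)(1-v_+)^2\le w^2-1$.*

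*Proof* (i) By (4.1) and Lemma 3.2(i),
$$(w_+/w)^2\le1-\alpha\psi'(w)/w\le1-\alpha\psi'(v)/v\le(v_+/v)^2.$$

(ii) Suppose that $\alpha$ is larger. By Lemma 3.2(ii), $\alpha|\psi'(t)|>2|t-1|$ for all $t\le\bar v$ with $t\ne1$. Then $\sigma\psi'(v_+)\le0$, strictly if $v\ne1$. Also $w_1\le1$ and $w_2\ge w+\alpha|\psi'(w)|\ge1$. So the left side of (4.2) is nonnegative, and it is positive if $w<1$. No step is taken from $(1,1)$, so this contradicts (4.2).

(iii) If $w\le1$, item (ii) with $\bar v=v$ would give $v_+\ge1$. Hence $w>1$, so $p'\le p$ and $\nu(v-1)<\sigma\le p<w$. By (4.2),
$$0<2\nu\sigma|\psi'(v_+)|\le p\,\psi'(w_1).$$
Thus $w_1>1$, and $p\,\psi'(w_1)\le(w-1)w\le w^2-1$. Finally, $\sigma\ge\nu(1-v_+)$ and $|\psi'(v_+)|\ge\psi''(1)(1-v_+)$. □

By (4.1), the loss $\sigma^2$ caused by a long step can be offset only when $B(w)$ is large. The next lemma limits how large a certified step can make $B(w)$.

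**Lemma 4.3** *If a certified step has $w_+<\min\{w,1\}$, then*
$$B(w_1)\le3|\Gamma|\min\{w_+,\sqrt{w_1}\},\tag{4.4}$$
$$B(w_+)\le8+3\sigma\Gamma\le8+\tfrac32(w_2-w_1)|\Gamma|.\tag{4.5}$$

*Proof* Here $w_1\le w_+<1$ and $p>0$. From $w_+<w$ and (4.1) we get $B(w)<\sigma\Gamma/2$. Since $B$ is decreasing,
$$-p'\psi'(w_2)=\frac{p'}{w_2}B(w_2)\le\frac{\sigma\Gamma}{2}.$$
So (4.2) yields
$$p\,|\psi'(w_1)|\le\tfrac52\sigma\Gamma.\tag{4.6}$$

If $w\ge1$, then $p'\le p$. If $w<1$, the inequality $w_1w_2<w^2$ reads $p'w_1<pw$. In both cases,
$$\sigma^2w_1\le p^2\min\{w,1\}.\tag{4.7}$$
Together with (4.6) and $w_1w\le w_+^2$, this proves (4.4).

The second inequality in (4.5) follows from $|\sigma|=\sqrt{pp'}\le(w_2-w_1)/2$. For the first, the convexity of $-\psi'$ gives
$$|\psi'(w_+)|\le\frac{w-w_+}{p}\,|\psi'(w_1)|+\max\{0,-\psi'(w)\}.\tag{4.8}$$

*Case $w<1$.* We claim that $w_+(w-w_+)\le p^2$. This is clear if $p\ge w/2$. Otherwise $w_1>w/2$, and (4.1) and (4.7) give
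$$2w_+(w-w_+)\le w^2-w_+^2\le\sigma^2\le2p^2.$$
Now (4.8) and (4.6) give $B(w_+)\le p|\psi'(w_1)|+B(w)\le3\sigma\Gamma$.

*Case $w\ge1$.* Here (4.2) gives $p|\psi'(w_1)|\le2\sigma\Gamma$, so $0<|\sigma|\le p$. If $w\ge2$, then $p\ge1$ and $B(w_+)\le|\psi'(w_1)|\le2\sigma\Gamma$. If $w<2$, then $w-w_+\le(w^2-w_+^2)/w\le2\alpha+\sigma^2$, and (4.8) gives
$$B(w_+)\le(2\alpha+\sigma^2)\,\frac{2\sigma\Gamma}{\sigma^2}=8+2\sigma\Gamma.\qquad\square$$

## 5 Complexity Analysis

When treating the double barrier kernel, we write
$$q=q_1,\qquad L=\frac{\log(1+q)}{q}<1.$$

### 5.1 A New Certified Step Size

In this subsection and the next, the SDO problem is arbitrary, and $\psi$ is the double barrier kernel with $q\le\sqrt n$. Define
$$t_*=(24LG)^{-1/q},\qquad\ell_0=\frac{Lt_*}{16},\qquad\alpha_0=\frac{1}{\psi''(t_*-2\ell_0)}.$$
We use the step size
$$\alpha=\min\Big\{\alpha_0,\ \frac{\ell_0}{\delta},\ \frac{\ell_0G}{\delta^2}\Big\}.\tag{5.1}$$
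The third term keeps the eigenvalues of $V$ above $t_*$, which permits longer steps than the usual default.

By (3.2), $4\le t_*^{-q}\le48qM$. With (3.1), this gives
$$\frac{M^{-1/q}}{48}\le t_*<1,\qquad B(t_*)\ge\tfrac14t_*^{1-q}=6LGt_*\ge\ell_0G.\tag{5.2}$$
Since $(1-L/8)^{-q-1}\le e^{qL/2}=\sqrt{1+q}$, (3.1) also gives
$$\frac1{\alpha_0}\le\frac{48q\sqrt{1+q}\,LG}{t_*}=\frac{3\sqrt{1+q}\,\log^2(1+q)}{q}\cdot\frac{G}{\ell_0}.\tag{5.3}$$

**Lemma 5.1** *If $V\succeq t_*I$, then the step (5.1) is certified, $\Psi(V_+)\le\Psi(V)-\alpha\delta^2$, and*
$$t_*\le\lambda_i(V_+)\le\max\{1,\lambda_i(V)\},\qquad1\le i\le n.$$

*Proof* By (2.2), the matrices $V+aD_X$ and $V+aD_Z$ dominate $(t_*-2\ell_0)I$ for $0\le a\le\alpha$. The function $t^2/(2\alpha_0)-\psi(t)$ is convex for $t\ge t_*-2\ell_0$, and so is its trace function on such matrices. Hence $f_1''\le2\delta^2/\alpha_0$ on $[0,\alpha]$. Integration gives $f_1'(\alpha)\le0$ and $f_1(\alpha)\le-\alpha\delta^2$.

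The map $T(t)=t-\frac\alpha2\psi'(t)$ is increasing on $[t_*,\infty)$ and satisfies $T(t)\le\max\{1,t\}$ there. Put $W=T(V)$ and $E=\frac\alpha2(D_X-D_Z)$, so that $\|E\|=\alpha\delta$. Then $V_+^2$ is similar to $(W+E)(W-E)$.

Bhatia and Kittaneh [5] proved that $\lambda_i(V_1V_2)^{1/2}\le\lambda_i\big(\frac12(V_1+V_2)\big)$ for $V_1,V_2\succ0$. Thus $\lambda_i(V_+)\le T(\lambda_i(V))$, which gives the upper bound.

For the lower bound we use the standard skew-symmetry argument (see [7]). The matrix $(W+E)(W-E)$ differs from $W^2-E^2$ by a skew-symmetric matrix. Testing with a real unit eigenvector gives
$$\lambda_1(V_+)^2\ge T(t_*)^2-\alpha^2\delta^2\ge t_*^2+\alpha\big(B(t_*)-\alpha\delta^2\big)\ge t_*^2,$$
by (5.1) and (5.2). □

### 5.2 The Upper Iteration Bound

**Theorem 5.2** *Assume (2.3), $\tau\ge n\theta^2$ and $1<q_2\le q_1\le\sqrt n$. On every SDO problem, the algorithm of Figure 1 with the double barrier kernel and the step (5.1) produces a certified run. Its number of iterations is*
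$$O\Big(\frac{q_1}{\log(1+q_1)}(\theta\sqrt n)^{1/q_1}\sqrt n\log\frac n\epsilon\Big).$$

*Proof* Initially $V=I$, and updates increase $V$. By Lemma 5.1, $V\succeq t_*I$ throughout and all steps are certified.

Fix an outer iteration. Let $a_i$ be the eigenvalues of $V$ just before its update, so that $\sum_i\psi(a_i)\le\tau$. By Lemma 5.1, the eigenvalues $\lambda_i$ during the inner loop satisfy $\lambda_i\le\max\{1,\beta a_i\}$. We claim that
$$\psi(\lambda_i)-\psi(a_i)\le2\psi'(\lambda_i)^2/\kappa.$$
If $\lambda_i\le1+\theta$, Lemma 3.2 gives $\psi(\lambda_i)\le(\lambda_i-1)\psi'(\lambda_i)\le\psi'(\lambda_i)^2/\kappa$. If $\lambda_i>1+\theta$, then $a_i\ge(1-\theta)\lambda_i$. By convexity the left side is then at most $\theta\lambda_i\psi'(\lambda_i)$, and $\psi'(\lambda_i)/\lambda_i\ge\kappa\theta/(1+\theta)$. This proves the claim.

Summation gives $\Psi-\tau\le8\delta^2/\kappa$. Before each step we also have $\tau<\Psi\le2\delta^2$. Thus $H=\Psi-\tau+\tau/\kappa$ satisfies, before each step,
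$$\delta^2\ge\kappa H/10,\qquad M^2/\kappa<H\le18K\kappa M^2.$$

Consider any step except the last one of the inner loop. According to which term attains the minimum in (5.1), it decreases $\log H$ by at least $\alpha_0\kappa/10$, or $\sqrt H$ by at least $\frac12\ell_0\sqrt{\kappa/10}$, or $H$ by at least $\ell_0\kappa M$. So the number of steps in the loop is
$$O\Big(1+\frac{\log(2\kappa)}{\alpha_0\kappa}+\frac{M}{\ell_0}\Big).$$
This is $O(M/\ell_0)$ by (5.3), because $\kappa\le2q$ and $\sqrt{1+q}\,\log^3(1+q)/q$ is bounded.

There are at most $\lceil\theta^{-1}\log\frac n\epsilon\rceil$ updates, and $1/\ell_0=O(M^{1/q}/L)$ by (5.2). The theorem follows. □

### 5.3 The Lower Iteration Bounds

We return to $(P_n)$. In the next two lemmas the kernel is any admissible one, the run is certified, and $n^{-1/2}\le\ell\le\log n$. The constants depend neither on the kernel nor on $\ell$.

**Lemma 5.3** *Let $n$ be large, and suppose that $B(w)\le\ell G$ at all states of an initial part of the run. Then these states satisfy*
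$$w^2-1\le C_1\ell M,\qquad v\ge1-\chi,\qquad\text{where }\ \chi=\Big(\frac{C_1\ell M}{N\psi''(1)}\Big)^{1/2}\le\frac12,$$
*and $C_1$ depends only on $K$.*

*Proof* Put $\omega=\ell M$, so that $n^{-1/2}\le\theta\le\omega\le\sqrt n\log n$. We show by induction that
$$(w/v)^2\le1+U\omega\tag{5.4}$$
for a constant $U$ chosen below. This holds initially.

Suppose that (5.4) holds up to the current state. By (4.3), these states satisfy $w^2-1\le C_1\omega$, where $C_1$ depends on $K$ and $U$. The coordinate $v$ can fall below $1$ only as in Lemma 4.2(iii), and it increases whenever it is below $1$. Hence $v\ge1-\chi$ at these states and at the next one. For large $n$ we have $\chi\le\min\{\frac12,\omega\}$.

Updates and steps with $w\ge v$ do not increase $w/v$. A step with $1\le w<v$ has $w_+\le w\le v_*$. For a step with $w<1$, Lemma 4.2(ii) with $\bar v=v_*$ gives $\alpha\le144K/\kappa$, and then (4.1) gives $w_+^2\le1+144K\omega$.

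In the last two cases $w_+^2\le1+C'\omega$, where $C'$ depends only on $K$ and not on $U$. Therefore
$$(w_+/v_+)^2\le(1+C'\omega)(1-\chi)^{-2}\le1+6\chi+4C'\omega.$$
The choice $U=6+4C'$ closes the induction. □

**Lemma 5.4** *Let $n$ be large. If $B(w)\le\ell G$ and $1-w\le\ell M$ throughout the run, then the run has $\Omega\big(\ell^{-1}\sqrt n\log\frac n\epsilon\big)$ steps.*

*Proof* We may assume that the run is finite. Put $z=\frac14\log\beta\ge\theta/8$. In outer iteration $j$, let $a_j$ be the value of $v$ after the update, $e_j$ its final value, and $k_j$ the number of steps.

Consider the steps of this outer iteration that are taken before $v$ first satisfies $v\le e^z$. For each of them, $\Gamma\ge\nu\psi'(1+\theta/8)\ge G/16$, and so
$$\alpha B(w)=2\sigma B(w)/\Gamma\le32\ell\sigma.$$
Let $\gamma\ge32\ell$. From (4.1) and $2\gamma\sigma\le\sigma^2+\gamma^2$, we obtain
$$\gamma\sigma\le w^2-w_+^2+\gamma^2.$$
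By the hypothesis and Lemma 5.3, $1-2\ell M\le w^2\le1+C_1\ell M$. So the sum $\Sigma_j$ of $\sigma$ over these consecutive steps satisfies
$$\Sigma_j\le(C_1+2)\ell M/\gamma+\gamma k_j.$$
Take $\gamma=16(C_1+2)\ell$. Since $\nu z\ge M/16$, we get $\Sigma_j\le\nu z+\gamma k_j$.

These steps lower $v$ by $\Sigma_j/\nu$ and leave it at most $\max\{e_j,e^z\}$. Using $e_j\ge1-\chi$, we find
$$\log a_j\le\log\max\{e_j,e^z\}+\Sigma_j/\nu\le\log e_j+2z+2\chi+\gamma k_j/\nu.$$
Moreover, $2\chi\le z+\chi^2/z=z+O(\ell/\nu)$. Hence, if $k_j\ge1$,
$$\log(a_j/e_j)\le3z+O(\ell k_j/\nu).$$
This also holds when $k_j=0$, since then $a_j=e_j$.

Now sum over all $J$ outer iterations, using $a_j=e^{4z}e_{j-1}$ and $e_0=1$. We obtain
$$zJ-\log v_*\le O\Big(\frac{\ell}{\nu}\sum_jk_j\Big).$$
The stopping rule gives $zJ\ge\frac18\log\frac n\epsilon$, whereas $\log v_*=O(1)$. □

**Theorem 5.5** *Assume (2.3) and $1<q_2\le q_1\le\sqrt n$, and let $n$ be large. Every certified run on $(P_n)$ with the double barrier kernel has*
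$$\Omega\Big(\frac{q_1}{\log(1+q_1)}(\theta\sqrt n)^{1/q_1}\sqrt n\log\frac n\epsilon\Big)$$
*iterations.*

*Proof* Let $C_2=1728K$ and $\ell=C_3LM^{-1/q}$, where $C_3$ is a sufficiently large constant depending only on $K$. By (3.2) and $q^{1/q}\le2$,
$$LM^{-1/q}G\ge LG^{1-1/q}\ge Lq/8\ge1/12.\tag{5.5}$$
Since $G\le2\sqrt n$, it follows that $n^{-1/2}\le\ell\le\log n$ for large $n$. We prove by induction that all states satisfy
$$B(w)\le\ell G,\qquad w^{-q}\le8C_2G.\tag{5.6}$$
Both inequalities hold for $w\ge1$ and persist when $w$ increases. So it suffices to consider a step with $w_+<\min\{w,1\}$.

We first show that $|\Gamma|\le C_2G$. If $v\ge1$, then $\psi'(v)\le72K\psi'(1+\theta)$ by (4.3) and Lemma 3.2(ii). If $v<1$, Lemma 5.3 and $\psi''(1)\ge q/2$ give
$$q^2(1-v)^2\le\frac{2C_1q\ell M}{N}=O\Big(\frac{\log n}{\sqrt n}\Big).$$
Thus $q(1-v)\le\frac14$ for large $n$. Then (3.1), (4.3) and (3.2) yield
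$$|\psi'(v)|\le6q(1-v)\le432K\min\{1,q\theta\}\le C_2\psi'(1+\theta).$$
This proves the bound on $\Gamma$.

Write $w_1=w_+e^{-d}$, $w_2=w_+e^d$ and $\eta=w_+^{-q}/G$. By (3.1), $B(w_1)\ge\frac12w_1^{1-q}-w_+$. Hence (4.4) gives
$$\eta\,e^{(q-1)d}\le8C_2.\tag{5.7}$$
This proves the second inequality of (5.6) for $w_+$. For the first, note that
$$B(w_+)\le w_+^{1-q}\le\eta^{1-1/q}M^{-1/q}G.$$
We distinguish three cases.

- If $q\le2$, then $L>\frac12$ and $\eta^{1-1/q}\le8C_2\le16C_2L$.
- If $q>2$ and $\eta\le1/q$, then $\eta^{1-1/q}\le2/q\le2L$.
- If $q>2$ and $\eta>1/q$, then $w_+\le2M^{-1/q}$, and (5.7) gives $d\le\log(8C_2q)/(q-1)=O(L)$. Hence $w_2-w_1=2w_+\sinh d=O(LM^{-1/q})$. By (4.5) and (5.5), $B(w_+)=O(LM^{-1/q}G)$.

The constants in these cases do not depend on $C_3$. So (5.6) holds for $w_+$ when $C_3$ is large enough.

It remains to check that $1-w\le\ell M=C_3LM^{1-1/q}$. For $q\le2$, the right side is at least $1$. For $q>2$, (5.6) and (3.2) give
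$$1-w\le\log\frac1w\le\frac{\log(16C_2qM)}{q}=O(L\sqrt M),$$
which suffices for large $C_3$. Lemma 5.4 now applies. □

**Remark 5.6** For $\theta=n^{-1/2}$ and $\tau=1$, Theorems 5.2 and 5.5 give the small-update order
$$\frac{q_1}{\log(1+q_1)}\sqrt n\log\frac n\epsilon.$$
For $\theta=\frac12$ and $\tau=n$, they give the large-update order
$$\frac{q_1}{\log(1+q_1)}\,n^{\frac{q_1+1}{2q_1}}\log\frac n\epsilon.$$
By Theorem 5.5, a smaller threshold cannot lower either order.

Finally, we allow the number of barrier terms, their exponents and their weights to depend on $n$ in any way.

**Theorem 5.7** *Fix $\theta\in(0,\frac12]$, and let $n^{4/5}\le\tau\le Kn\theta^2$ and $0<\epsilon\le1$. For large $n$ and every admissible kernel with $s$ sign changes, every certified run on $(P_n)$ has*
$$\Omega\Big(\sqrt n\Big(1+\frac{\log n}{s+\log\log n}\Big)\log\frac n\epsilon\Big)$$
*iterations. The constant and the required size of $n$ depend only on $\theta$ and $K$.*

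*Proof* Constants in this proof may depend on $\theta$. Let
$$\xi_0=\min\Big\{1,\frac{s+\log\log n}{\log n}\Big\},\qquad\ell=C_4\xi_0,$$
where $C_4$ is a sufficiently large constant. We show by induction that $v\ge1$ and $B(w)\le\ell G$ at all states. Updates preserve both inequalities.

By Lemma 5.3, the current state has $w^2=O(\sqrt n\log n)$. If a step gave $v_+<1$, then Lemmas 4.2(iii) and 3.2 would imply that, before this step,
$$\Psi\le N(v-1)\psi'(v)+w^2\le2\nu wv_*+w^2<n^{4/5}\le\tau.$$
No step is taken from such a state. Hence $v_+\ge1$. Also $0\le\Gamma\le\nu v_*=O(\sqrt n)$.

Since $G\ge\theta\sqrt n$, only a step with $w_+<\min\{w,1\}$ and $B(w_+)\ge\sqrt n/\log n$ could violate the bound on $B$. For such a step, (4.4) and $B(w_1)\ge B(w_+)$ give
$$\frac{\sqrt n}{\log n}\le\varphi(w_+)\le\varphi(w_1)=w_1+\frac{B(w_1)}{w_1}\le1+\frac{9\Gamma^2}{B(w_1)}=O(\sqrt n\log n).$$
Write $w_+=w_1^{1-\xi}$ with $0\le\xi\le1$. By Lemma 3.4,
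$$\frac\xi2\log\varphi(w_1)\le\log\frac{\varphi(w_1)}{\varphi(w_+)}+5(s+1).$$
Therefore $\xi=O(\xi_0)$.

If $\xi>\frac12$, then (4.4) gives $B(w_+)\le3\Gamma\le6\xi\Gamma$. If $\xi\le\frac12$, the weighted arithmetic-geometric mean inequality gives $w_2=w_1^{1-2\xi}\le w_1+2\xi$, and (4.5) gives $B(w_+)\le8+3\xi\Gamma$. In both cases $B(w_+)=O(\xi_0\sqrt n)$, with a constant independent of $C_4$. This closes the induction.

Since $1-w\le1\le\ell M$ for large $n$, Lemma 5.4 completes the proof. □

**Remark 5.8** Take $\theta=\frac12$ and $\tau=n$. Among certified methods with a centered start, the optimal worst-case complexity over all admissible kernels with positive weights is
$$\Theta\Big(\sqrt n\,\frac{\log n}{\log\log n}\,\log\frac n\epsilon\Big).$$
By Theorem 5.2, it is attained with $q_1=\log n$ and any $q_2\in(1,q_1]$. Allowing $O(\log\log n)$ sign changes does not lower this order. Reaching $O(\sqrt n\log\frac n\epsilon)$ with an admissible kernel and certified steps requires $\Omega(\log n)$ sign changes.

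## 6 Conclusion

We found the exact order (1.1) of the best worst-case complexity that certified steps can achieve with the double barrier kernel, for a centered start, $q_1\le\sqrt n$, $n^{-1/2}\le\theta\le\frac12$ and $\tau=n\theta^2$. The result sharpens both bounds of [1] and removes their dependence on $q_2$. For large updates with a threshold of order $n$, further barrier terms with positive weights cannot improve the optimal order. We have not addressed uncertified steps, or whether Theorem 5.7 is attained when $s$ grows faster than $\log\log n$.
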